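# Delay bands of regular period-one unstable attractors in networks of pulse-coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Timme, Wolf and Geisel observed numerically that unstable attractors of all-to-all networks of excitatory Mirollo–Strogatz oscillators persist over a wide range of couplings $\varepsilon$ and delays $\tau$. We determine how far this range extends for period-one orbits that are regular (no threshold event is borderline) and on which trajectories settle with exactly synchronous clusters. For their logarithmic potential and almost every $(\varepsilon,\tau)$ with $0<\varepsilon<1$, such attractors exist in large networks if and only if $\tau$ lies in one of finitely many explicit bands. Outside the bands they exist for no network size. Basins are measured in the space of phases and pulses in transit. For an arbitrary concave potential and weak coupling, the longest delay admitting such an attractor that is stable when its clusters are kept together is of order $1/\varepsilon$.

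**An unstable attractor collects a positive volume of initial states, although almost every small perturbation leads away from it. In pulse-coupled networks, a cluster is first synchronized by a suprathreshold pulse and afterwards fires on its own, so that nothing repairs a later split. A cluster that fires on its own must also keep time with the delayed echoes of its earlier firings. We show that this second requirement limits where the mechanism can operate. For the potential used in the original simulations and for regular period-one orbits, it gives a phase diagram in closed form, which includes delays much longer than the period.**

## I. Introduction

Timme, Wolf and Geisel [1,2] discovered that the oscillator networks of Mirollo and Strogatz [3], with delayed excitatory coupling [4], have periodic orbits that attract in the sense of Milnor [5] and yet are unstable. Their simulations show that no fine tuning is needed. They leave open which parameters permit the phenomenon.

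Later rigorous work gave sufficient conditions. Ashwin and Timme [6] proved existence and robustness in a small network. Broer, Efstathiou and Subramanian [7] obtained an open region of parameters for networks of three or more oscillators. Kirst and Timme [8] found two unstable attractors enclosed by each other's basins. To our knowledge, neither a matching necessary condition nor an example with a delay of many periods has been published.

Here we give both, for regular period-one orbits. The construction starts from a single oscillator with delayed self-feedback, whose regular spiking and its stability were analysed by Klinshov et al. [9]. The converse has to cover every network size and every arrangement of clusters. It rests on an identity relating the period of an orbit to the strength of its delayed feedback. A further algebraic argument excludes, for almost all parameters, that the non-invertible dynamics places a positive volume of states exactly on the stable manifold of one of the remaining saddles.

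Section II defines the model and Sec. III states the results. Section IV contains the stability analysis, and Sec. V constructs the attractors. Section VI shows that no basins survive outside the bands. Section VII discusses what remains open.

## II. Mirollo–Strogatz model

Each of $N\ge2$ oscillators has a phase $\phi_i\in[0,1)$ growing at unit speed. On reaching $1$ it fires: it is reset to $0$, and after a delay $\tau>0$ its pulse reaches all other oscillators. The potential $U\in C^2[0,1]$ satisfies $U'>0$, $U''<0$, $U(0)=0$ and $U(1)=1$. Each pulse has strength $\hat\varepsilon=\varepsilon/(N-1)$, where $0<\varepsilon<1$. Simultaneous pulses of total strength $e$ move the phase to
$$H_e(\phi)=U^{-1}(U(\phi)+e)$$
if $U(\phi)+e<1$. Otherwise the receiver fires at once.

Let $\kappa_-$ and $\kappa_+$ be the minimum and maximum of $-U''/U'^2$. Since $H_e'(\phi)=U'(\phi)/U'(H_e(\phi))$, integrating $-U''/U'^2$ with respect to the potential gives
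$$\exp(\kappa_-e)\le H_e'\le \exp(\kappa_+e).\tag{1}$$
The simulations of [1] use $U_b(\phi)=b^{-1}\ln(1+(e^b-1)\phi)$ with $b>0$, for which $\kappa_-=\kappa_+=b$.

As in [6], a state consists of the phases and the pulses in transit, which may be prescribed independently. Once the number of pulses from each sender is fixed, the phases and arrival times range over a Euclidean box. A set of states has *positive measure* if it has positive Lebesgue measure in one of these boxes. The states without pulses in transit form one box.

On a *period-one orbit* every oscillator fires once per period $T$. A *cluster* is a maximal set of oscillators that fire together. A firing is *spontaneous* if the phase reaches $1$ at an instant when no pulse is received. It is *induced* if the phase is below $1$ and arriving pulses lift the potential strictly above $1$. The orbit is *regular* if every firing is of one of these two kinds.

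A trajectory *settles* on such an orbit if it eventually has the same sequence of events, with simultaneous events exactly simultaneous, and its firing times converge to those of the orbit up to a time shift.

**Definition.** In this paper an *unstable attractor* is a regular period-one orbit with two properties:

- **(A)** The states that settle on it have positive measure.
- **(B)** Almost every sufficiently small perturbation of the phases, with the pulses in transit unchanged, makes the trajectory leave a fixed neighbourhood of the orbit.

We call an orbit *cluster-stable* if its linearization, restricted to perturbations that keep every cluster together, has no multiplier outside the unit circle.

Suppose every firing on a regular orbit is induced. A small perturbation of the phases then changes no firing time and is erased by the next resets. Hence **every unstable attractor contains a spontaneous firing.**

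## III. Bands of delays

Put
$$T_-=U^{-1}(1-\varepsilon),\qquad T_+=1-U^{-1}(\varepsilon).$$
These are the periods of an oscillator that receives the whole input $\varepsilon$ at the very end and at the very beginning of its cycle, respectively. The *bands* are
$$I_k=\big(kT_+,\ (k+1)T_-\big),\qquad k=0,1,2,\dots$$
We say that $\tau$ is *outside the bands* if it lies in none of the closed intervals $[kT_+,(k+1)T_-]$. Intervals with reversed endpoints are empty.

**Theorem 1.** Let $U$ be any potential as in Sec. II, and let $k(e^{\kappa_+\varepsilon}-1)<1$. Then $I_k$ is nonempty. For every $\tau\in I_k$ except one value, and all sufficiently large $N$, there is a cluster-stable unstable attractor on which an open set of states settles. For $k=0$ this set can be chosen among the states without pulses in transit.

**Theorem 2.** For any $N\ge2$, no regular period-one orbit with a spontaneous firing is cluster-stable if either

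- **(a)** $\lfloor\tau\rfloor(e^{\kappa_-\varepsilon}-1)>1$, or
- **(b)** $U=U_b$ and $\tau$ is outside the bands.

**Theorem 3.** Let $U=U_b$. For all but countably many $\varepsilon$, and for each such $\varepsilon$ for all but countably many $\tau$ outside the bands, the following holds for every $N\ge2$. The states that settle on some regular period-one orbit with a spontaneous firing have measure zero.

For $U_b$ we shall see that $T_+=e^{b\varepsilon}T_-$. Thus $I_k$ is nonempty exactly when $k(e^{b\varepsilon}-1)<1$, and Theorem 1 covers every nonempty band.

**Corollary.** For $U=U_b$ and almost every $(\varepsilon,\tau)\in(0,1)\times(0,\infty)$, the following are equivalent:

1. An unstable attractor, as defined in Sec. II, exists for some $N$.
2. One exists for all large $N$.
3. The delay lies in one of the $\lceil1/(e^{b\varepsilon}-1)\rceil$ nonempty bands.

At the values $b=3$, $\varepsilon=0.2$ used in [1], there are two bands, approximately $(0,0.525)$ and $(0.957,1.050)$. As $\varepsilon\to0$, the last band ends at $(1+o(1))/(b\varepsilon)$.

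For a general potential, Theorems 1 and 2(a) place the supremum of the delays that admit a cluster-stable unstable attractor between $(1-o(1))/(\kappa_+\varepsilon)$ and $(1+o(1))/(\kappa_-\varepsilon)$.

## IV. Stability analysis

### A spontaneous cycle

Suppose an oscillator fires at time $y$, receives $N-1$ subthreshold pulses at times $s_1\le\dots\le s_{N-1}$, and fires spontaneously at time $\Phi(y;s)$. Let $p_j$ be its phase minus the time, just after pulse $j$. Then
$$p_0=-y,\qquad p_j=H_{\hat\varepsilon}(p_{j-1}+s_j)-s_j,\qquad \Phi=1-p_{N-1}.$$
Write $h_j>1$ for the derivative of $H_{\hat\varepsilon}$ at pulse $j$. The chain rule gives
$$\partial_y\Phi=\lambda:=\prod_jh_j,\qquad \partial_{s_j}\Phi=-w_j,\qquad w_j:=(h_j-1)\prod_{l>j}h_l>0.\tag{2}$$
The sum of the weights telescopes, so by (1)
$$\sum_jw_j=\lambda-1\ge e^{\kappa_-\varepsilon}-1.\tag{3}$$
As a function of the unordered arrival times, $\Phi$ is continuous and decreasing in each of them.

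For $U_b$, put $a=1/(e^b-1)$, $q=e^{b\hat\varepsilon}$ and $\Lambda=q^{N-1}=e^{b\varepsilon}$. Then $H_{\hat\varepsilon}(\phi)+a=q(\phi+a)$. Hence $\lambda=\Lambda$, $\ T_+=1+a-a\Lambda=\Lambda T_-$, and
$$\Phi(y;s)=y+T_+-\sum_jw_j(s_j-y),\qquad w_j=(q-1)q^{N-1-j}.\tag{4}$$

### Chains and loops

Consider a regular period-one orbit with a spontaneous firing. Each induced cluster fires exactly $\tau$ after the cluster that induces it, and each cluster induces at most one cluster. The clusters therefore decompose into *chains*, each beginning with a spontaneous cluster called its *head*, and *loops*, which consist of induced clusters only.

Let the heads be $\alpha=1,\dots,R$, with firing times $y_\alpha(n)=y_\alpha(0)+nT$ and $0\le y_1(0)<\dots<y_R(0)<T$. Fix one member of each head, also called $\alpha$. In each cycle it receives one pulse from every other oscillator $i$.

If $i$ belongs to the $\ell_i$-th cluster of the chain with head $\beta(i)$, then the pulse that $\alpha$ receives in its $n$-th cycle arrives at
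$$y_{\beta(i)}(n-k_{\alpha i})+\ell_i\tau.$$
Here the lag $k_{\alpha i}$ is an integer, at least $-1$, and it can equal $-1$ only if $\beta(i)<\alpha$.

Perturb the firing times of the heads by $\xi_\alpha(n)$, keeping clusters together and leaving the loops unperturbed. By (2),
$$\xi_\alpha(n+1)=\lambda_\alpha\xi_\alpha(n)-\sum_{i\ne\alpha,\ i\text{ in a chain}}w_{\alpha i}\,\xi_{\beta(i)}(n-k_{\alpha i}).$$
The nonzero multipliers of this system are the zeros of
$$\chi(z)=\det\big(zI-L+C(z)\big),$$
where
$$L=\operatorname{diag}(\lambda_\alpha),\qquad C_{\alpha\beta}(z)=\sum_{i\ne\alpha,\ \beta(i)=\beta}w_{\alpha i}z^{-k_{\alpha i}}.$$
Positive powers of $z$ occur in $C$ only below the diagonal. Thus $\chi$ is a Laurent polynomial with leading term $z^R$.

**Lemma.** The function $\chi$ has no zero on $|z|=1$ except possibly $z=1$. Moreover:

- **(i)** If the orbit has a loop, then $\chi(1)\neq0$ and $\chi$ has exactly $R$ zeros in $|z|>1$.
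- **(ii)** If it has no loop, there is an analytic function $g$ on $(0,\infty)$, with $g(1)=0$ and positive second derivative in $\ln z$, such that near each zero of $g$ the function $\chi$ equals $g$ times a nonvanishing factor. Apart from the zeros of $g$, the function $\chi$ has exactly $R-1$ zeros in $|z|>1$. For $R=1$ we have $g=\chi$.

Zeros are counted with multiplicity. We call these $R$, respectively $R-1$, zeros the *relative multipliers*.

*Proof.* Replace $C$ by $\theta C$ with $0\le\theta\le1$, and call the determinant $\chi_\theta$. On $|z|=1$ we have
$$|z-\lambda_\alpha|\ge\lambda_\alpha-1\ge\theta\sum_\beta|C_{\alpha\beta}(z)|.$$
By (3), one of these inequalities is strict in every row unless $z=1$, $\theta=1$ and there is no loop. Except in that case the matrix is invertible, as one sees by looking at the largest component of a null vector. Now $\chi_0$ has $R$ zeros in $|z|>1$, and the leading term does not depend on $\theta$. Hence $\chi_\theta$ has $R$ zeros in $|z|>1$ for every $\theta<1$, and also for $\theta=1$ if there is a loop. This proves (i).

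Suppose there is no loop. For $z,\theta>0$ the matrix $\theta C(z)-L$ has positive off-diagonal entries, because every head receives a pulse from every other head. Let $\nu_\theta(z)$ be its Perron eigenvalue, which is simple. Put $g_\theta(z)=z+\nu_\theta(z)$ and $g=g_1$. Simplicity gives the stated factorization.

Kingman's theorem [10] says that the spectral radius of a nonnegative matrix is a log-convex function of a real variable if all nonzero entries are. Apply it after adding a multiple of $I$. It shows that $\nu_\theta$ is convex in $\ln z$, so $g_\theta$ has positive second derivative in $\ln z$.

The row sums give $g(1)=0$, and $g_\theta(1)<0$ for $\theta<1$. Also $g_\theta(z)>0$ for $z>\max\lambda_\alpha$. Thus for $0<\theta<1$ exactly one of the $R$ outer zeros of $\chi_\theta$ is a positive zero of $g_\theta$.

As $\theta\to1$, the other $R-1$ outer zeros cannot approach a zero of $g$. Indeed, a simple zero of $g$ perturbs to a single real zero of $g_\theta$. A multiple zero of $g$ can only be a double zero at $1$, and it perturbs to two real zeros of $g_\theta$ because $g_\theta(1)<0$. So the limits of the other $R-1$ zeros lie in $|z|>1$ and are not zeros of $g$. ∎

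### Proof of Theorem 2

By the Lemma, a cluster-stable orbit with a spontaneous firing must consist of one chain and no loop. For such an orbit we drop the index $\alpha$. The lags are $k_i=\lfloor\ell_i\tau/T\rfloor$, and
$$\chi(z)=z-\lambda+\sum_iw_iz^{-k_i},\qquad\chi(1)=0,\qquad\chi'(1)=1-S,$$
where
$$S:=\sum_iw_ik_i.$$
If $S>1$, then $\chi$ is negative just to the right of $1$ and has a real zero $z_*>1$. It remains to show that $S>1$.

In case (a), $T\le1$ gives $k_i\ge\lfloor\tau\rfloor$, and (3) yields $S>1$.

In case (b), pulse $i$ arrives at time $\ell_i\tau-k_iT\in(0,T)$ after the head fires. Substituting into (4) gives $T_-<T<T_+$ and the identity
$$(1-S)\,T=T_+-\tau D,\qquad D:=\sum_iw_i\ell_i>0.\tag{5}$$
Let $k$ be the largest integer with $kT_-<\tau$. Then $\tau\le(k+1)T_-$. Since $\tau$ is outside the bands, it follows that
$$kT_-<\tau<kT_+.$$

If $\tau\ge kT$, then $k_i\ge k\ell_i$, so $S\ge kD$. By (5),
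$$(1-S)T>T_+(1-kD)\ge(1-S)T_+.$$
Since $T<T_+$, this forces $S>1$.

If $\tau<kT$, then $k_i\le k\ell_i-1$, so $S\le kD-(\Lambda-1)$. By (5) and $T_+=\Lambda T_-$,
$$(1-S)T<T_-(\Lambda-kD)\le(1-S)T_-.$$
Since $T>T_-$, this again forces $S>1$. ∎

## V. Unstable attractors

We now prove Theorem 1. Constants in $O(1/N)$ may depend on $U$, $\varepsilon$ and $\tau$.

### The orbit

An oscillator that receives the whole input $\varepsilon$ at phase $\psi\in[0,T_-]$ has period
$$\Theta(\psi)=1+\psi-H_\varepsilon(\psi).$$
This function decreases from $T_+$ to $T_-$. By (1) and the hypothesis on $k$, the function $k\Theta(\psi)+\psi$ increases strictly from $kT_+$ to $(k+1)T_-$. So $I_k$ is nonempty, and each $\tau\in I_k$ has a unique representation
$$\tau=kT_*+\psi_*,\qquad T_*=\Theta(\psi_*),\qquad0<\psi_*<T_-<T_*<T_+.$$
This is the regular spiking solution of [9], and $k(H_\varepsilon'-1)<1$ is its stability condition there.

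We exclude the single value of $\tau$ for which $2\psi_*=T_*$. Then $2\tau/T_*$ is not an integer, and we put $m=\lfloor2\tau/T_*\rfloor$.

Let $A=\{1,\dots,N-1\}$, and let $B$ be oscillator $N$. Suppose that $A$ is a cluster firing spontaneously at intervals $T_n$, and that each of its volleys induces a firing of $B$. When the intervals are near $T_*$, they obey
$$T_n=\Theta_N\Big(\tau-\sum_{j=1}^kT_{n-j},\ \ 2\tau-\sum_{j=1}^mT_{n-j}\Big).\tag{6}$$
Here $\Theta_N(\psi,\psi')$ is the period of an oscillator that receives $N-2$ pulses at time $\psi$, and one pulse at time $\psi'$, after its firing. As $N\to\infty$, $\Theta_N(\psi,\psi')\to\Theta(\psi)$ in $C^1$ on a fixed neighbourhood of $(\psi_*,2\tau-mT_*)$.

Choose $\rho>0$ small, with $T_-<T_*-\rho$ and $T_*+\rho<T_+$. For large $N$, the right side of (6) has Lipschitz constant at most $k(e^{\kappa_+\varepsilon}-1)+o(1)<1$ in the maximum norm. It maps histories in $[T_*-\rho,T_*+\rho]$ into this interval. So (6) has a constant solution, to which all these histories converge exponentially.

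Every interval lies in $(T_-,1)$, so each volley does induce a firing of $B$. We have obtained a regular, cluster-stable period-one orbit $\mathcal O$.

### Instability

Perturb the phases so that two members of $A$ differ. Let $\delta(n)$ be the time by which the second fires after the first, ordered so that the first nonzero $\delta(n)$ is positive.

While the firing times remain near those of $\mathcal O$, the two oscillators receive the same pulses except for each other's. If all earlier $\delta$ are nonnegative, the leading oscillator receives the later of these two pulses. By (2) and (3),
$$\delta(n+1)\ge e^{\kappa_-\varepsilon}\,\delta(n).$$
Hence every perturbation of the phases that splits $A$ leads out of a fixed neighbourhood. This proves (B).

### An open set in the basin

One suprathreshold pulse is not enough when the delay is long. Pulses sent before the members of $A$ were synchronized would split them again, because no oscillator receives its own pulse (cf. [11]). We therefore synchronize $A$ at $k+1$ consecutive firings.

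Fix $0<t_0<\min(\psi_*,T_*-\psi_*)$. Choose $\zeta>0$ with $U(1-2\zeta)+\hat\varepsilon>1$, so that $\zeta=O(1/N)$. Define a reference state at time $0$ as follows:

- Each member of $A$ has phase $1-\zeta-t_0$. It has $k$ pulses in transit, arriving at $t_0+\psi_*+nT_*$ for $0\le n<k$.
- Oscillator $B$ has phase $T_*-\psi_*-t_0$. It has $k+1$ pulses in transit, arriving at $t_0,\dots,t_k$. For $n\ge1$, $t_n$ is the time at which $A$, reset at $t_{n-1}$ and having received one volley, reaches phase $1-\zeta$.

Then $t_n=t_0+nT_*+O(1/N)$. In particular $t_k<\tau$, so no pulse sent after time $0$ interferes with this definition.

Now perturb all coordinates of the reference state by a sufficiently small amount. Just before each of the $k+1$ pulses from $B$, all members of $A$ still have phases in $(1-2\zeta,1)$. They therefore fire simultaneously $k+1$ times. By the last of these firings, all their initial pulses have arrived. From then on they have equal phases and equal pulses in transit, and they remain synchronous.

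The initial volleys of $A$ may be slightly spread in time. Nevertheless, $B$ fires exactly once during each volley and never between volleys. Indeed, after firing it retains at most the rest of the volley, so its phase is between $0$ and $1-T_+$, up to an arbitrarily small error. The next volley comes after $T_*+O(1/N)\in(T_-,T_+)$. At that time the phase of $B$ is below $1$ and above $T_-$.

During the first $m$ cycles of $A$, the pulses from $B$ change its intervals by only $O(1/N)$. After that, (6) applies with a history within $\rho$ of $T_*$. All the perturbed states therefore settle on $\mathcal O$, which proves (A).

### No pulses in transit when $k=0$

Here $\psi_*=\tau$. Let $B$ fire just after time $0$, and choose the phases of $A$ so that this pulse finds them in $(1-2\zeta,1)$. These are open conditions, and they synchronize $A$ for good. The subsequent intervals of $A$ are $T_*+O(1/N)$, since $A$ receives a bounded number of pulses from $B$ per cycle.

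Let $\vartheta_n$ be the phase of $B$ just before the $n$-th volley of $A$, counted from $n=0$. Then $\vartheta_0\equiv2\tau \pmod 1$, so $|\vartheta_0-\tau|\ge\min(\tau,1-\tau)$.

If $\vartheta_n\ge T_-$, then $B$ fires at this volley and at all later ones. If $\vartheta_n<T_-$ and $B$ does not fire before the next volley, then $\vartheta_{n+1}>T_-$. In the remaining case,
$$\vartheta_{n+1}=H_\varepsilon(\vartheta_n)+T_*-1+O(1/N).$$
Since $H_\varepsilon(\tau)+T_*-1=\tau$, the bound (1) gives
$$|\vartheta_{n+1}-\tau|\ge e^{\kappa_-\varepsilon}|\vartheta_n-\tau|-O(1/N).$$
For large $N$ this cannot continue forever. So $B$ is eventually induced by every volley, and (6) applies. ∎

## VI. The limit of persistence

Theorem 2 alone does not exclude attraction, since resets can collapse open sets onto stable manifolds. To prove Theorem 3, we show that such a collapse cannot persist over uncountably many parameter values. Throughout this section $U=U_b$, with $b$ fixed.

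### Reduction to identities in the parameters

The *itinerary* of a settling trajectory records $N$, the box of its initial state, the finite initial sequence of events, and the periodic pattern of events that follows, including the lags. There are countably many itineraries.

Fix an itinerary, and let $x$ be the vector of initial phases and arrival times. An induced firing occurs at an arrival time. A spontaneous firing is given by the calculation behind (4), which works for any starting phase and any number of pulses. Hence every firing time is an affine function of $(x,\tau)$ whose coefficients are polynomials in $q$.

These formulas define a formal sequence of firing times for all real $x$, $\tau$ and $q$. At $q=1$, each spontaneous cycle has length $1$. In particular, for $q=1$, $x=0$ and $\tau=0$ all formal firing times are integers.

Call the formal sequence *convergent* if there is a $T$ such that, for every oscillator, its $n$-th firing time minus $nT$ converges. For fixed $q$, the pairs $(x,\tau)$ with a convergent sequence form an affine subspace.

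Suppose Theorem 3 fails. By countability there are one itinerary, whose pattern has a head, and an uncountable set $Q\subset(1,\infty)$ with the following property. For each $q\in Q$, a set of $x$ of positive measure follows this itinerary and settles, for at least two delays outside the bands. The affine subspace is then the whole space. Thus, for $q\in Q$, the formal sequence converges for *all* $(x,\tau)$.

We now set $x=0$ and fix a formal value of $\tau$, to be chosen below.

### The asymptotic period and offsets

On a loop of $d$ clusters, the firing times eventually satisfy $t(n+r)=t(n)+d\tau$ for some integer $r\ge1$. The sequence $t(n)-nd\tau/r$ is periodic. It converges for $q\in Q$, so it is constant for all $q$. The loops therefore contribute only terms affine in $n$ to the recursion for the heads.

It follows that the generating functions $\sum_{n\ge0}y_\alpha(n)z^{-n}$ are rational in $z$ and $q$. Their denominators divide $z^M(z-1)^2\chi(z,q)$ for some $M$. Write their monic least common denominator over $\mathbb R(q)$ as
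$$(z-1)^jP(z,q),\qquad P(1,q)\not\equiv0.$$
By Gauss's lemma, $P$ is a polynomial in both variables. It divides $z^M\chi$. If there is no loop, it divides $z^M\chi/(z-1)$.

For all but finitely many $q$, every zero of $P(\cdot,q)$ is a pole of one of the generating functions. Choose such a $q_0\in Q$. The sequences grow at most linearly, so

$$P(\cdot,q_0)\ \text{has no zero in }|z|>1.\tag{7}$$

The pole at $z=1$ contributes a polynomial in $n$ to $y_\alpha(n)$. Its coefficients are rational in $q$ and regular wherever $P(1,q)\ne0$. By convergence on $Q$, this polynomial has the form $u_\alpha(q)+nT(q)$, with a common slope. For large $n$, the remainder satisfies the linear recursion with characteristic polynomial $P(\cdot,q)$.

For all but finitely many $q\in Q$ the remainder tends to zero. So $u_\alpha$ and $T$ satisfy the equations (4) of a period-one orbit for these $q$, and hence identically in $q$.

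### Case 1: one chain and no loop

Here $S$ and $D$ are polynomials in $q$. We have $S(1)=0$, and $S>1$ on $Q$ by the proof of Theorem 2(b). Choose the formal $\tau$ so that $T_+\ne\tau D$ at each of the finitely many $q>1$ with $S(q)=1$. Let $q_c$ be the largest such point below $q_0$.

On $(q_c,q_0]$, the Lemma shows that $\chi$ has exactly one zero $z_*(q)$ outside the unit circle. This zero is simple and continuous in $q$, and it tends to $1$ as $q\downarrow q_c$. A simple zero cannot pass from one factor of $z^M\chi$ to another. By (7), it is therefore never a zero of $P$.

At $q_c$, the function $\chi/(z-1)$ has a simple zero at $z=1$. For $q$ slightly larger, its only zero near $1$ is $z_*(q)$. Hence $P(1,q_c)\ne0$, and $T(q)$ is regular at $q_c$. Identity (5) now gives $T_+=\tau D$ at $q_c$, contrary to the choice of $\tau$.

### Continuation to $q=1$ in the other cases

Take the formal $\tau=0$. The Lemma applies for every $q>1$, since it uses only the positivity of the weights and their sum.

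The relative multipliers depend continuously on $q$, and they never reach the unit circle. Nor can they turn into zeros of $g$: under a small change of $q$, a simple zero of $g$ stays a single real zero, while a double zero at $1$ splits into $1$ and one real zero. So the number of relative multipliers that are zeros of $P$ is constant on $(1,\infty)$. By (7) this number is zero.

At $q=1$ we have $\chi=(z-1)^R$. For $q$ near $1$, the $R$ zeros near $z=1$ are exactly the relative multipliers, together with $z=1$ itself if there is no loop. All other zeros are near $0$. Consequently $P(z,1)$ is a power of $z$.

Thus $u_\alpha$ and $T$ are regular at $q=1$, and at $q=1$ the remainder vanishes for large $n$. Comparison with the formal firing times gives
$$T(1)=1,\qquad u_\alpha(1)\in\mathbb Z.\tag{8}$$

### Case 2: a loop is present

The common slope is that of the loop, so $T(q)=d\tau/r=0$ identically. This contradicts (8).

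### Case 3: at least two chains and no loop

With $\tau=0$, the equation of head $\alpha$ reads
$$T_+-T=\sum_{i\ne\alpha}w_{\alpha i}\,\big(u_{\beta(i)}-k_{\alpha i}T-u_\alpha\big).$$
Divide by $q-1$ and let $q\to1$. Each $w_{\alpha i}/(q-1)$ tends to $1$. Therefore
$$\sum_{i\ne\alpha}\big(u_{\beta(i)}(1)-k_{\alpha i}-u_\alpha(1)\big)$$
does not depend on $\alpha$.

Now return to an actual orbit with this pattern, with its actual delay and period. Define $k_{\alpha\alpha}$ as the lag with which the pulse of $\alpha$ itself would fall into $[y_\alpha(n),y_\alpha(n+1))$. This lag is $\lfloor\tau/T\rfloor$ for every head, so we may include $i=\alpha$ in the sum. Comparing heads $1$ and $2$ and using (8), we obtain
$$\sum_{i=1}^N(k_{1i}-k_{2i})=N\big(u_2(1)-u_1(1)\big)\in N\mathbb Z.$$

The term $k_{1i}-k_{2i}$ equals $1$ if the pulse of $i$ arrives in $[y_1(0),y_2(0))$, and it equals $0$ otherwise. So either all $N$ pulses arrive in this interval or none does. In both cases there are two heads, firing at times $y<y'<y+T$, such that no pulse arrives in $[y,y')$.

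The cycles starting at $y$ and $y'$ then contain the same $N$ arrival times. Each head misses only its own pulse, and the earlier head misses the earlier one. Measured from its own firing, each ordered arrival time is therefore strictly later for the earlier head. By (4), that head has a strictly shorter cycle. This is impossible on a period-one orbit, and Theorem 3 is proved. ∎

## VII. Conclusions and discussion

For the potential of [1], the existence of regular period-one unstable attractors in large networks is now decided for almost every coupling $0<\varepsilon<1$ and delay. Inside the bands, two clusters suffice. Outside them, neither more oscillators nor any other arrangement of clusters helps. There, for almost all parameters, almost every state that settles on a regular period-one orbit ends on one whose firings are all induced, so that small phase perturbations are erased.

The instability that makes a spontaneous cluster split also amplifies its timing errors relative to its delayed echoes. This is why, for every concave potential, cluster-stable examples cease at delays of order $1/\varepsilon$. The sharp band edges depend on the affine response of $U_b$, and we do not claim that they are sharp for other potentials.

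Three questions remain open. First, the converse results do not cover orbits of higher period, borderline orbits, or convergence without exact synchronization. Second, for $k\ge1$ the basin constructed here has prescribed pulses in transit, and we have not shown that it can be reached from a state without any. Third, our results concern positivity of basins and not their size. They do not prove that the fraction of initial phases attracted to unstable attractors tends to one at fixed parameters, as the simulations of [1] suggest for part of the first band.
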